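# Failure of the Gradient Method for Every Armijo Parameter on a Generic Class of Nonsmooth Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asl and Overton showed that the gradient method with an Armijo-Wolfe line search stalls on $a|x^{(1)}|+\sum_{i=2}^n x^{(i)}$ unless the Armijo parameter is small. We ask whether a small parameter still helps once the function is perturbed. For the standard bracketing line search, the answer is arithmetic. If $a|x^{(1)}|$ is replaced by $\max(ax^{(1)},-bx^{(1)})$ with $a\ge b\ge2\sqrt{n-1}$, then the method succeeds for some Armijo parameter and some starting point if and only if $a/b$ is an integer. The constant 2 is sharp. More generally, we show that for generic gradients, the steps produced by bisection or backtracking satisfy a sufficient decrease inequality even when none is imposed. Consequently, for almost every linear perturbation of any finite maximum of $C^2$ convex functions, the method started near a nonsmooth minimizer leaves the tangential error unchanged to first order, uniformly in the Armijo parameter.

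## 1 Introduction

The line search conditions of Armijo [Arm66] and Wolfe [Wol69] were designed for smooth functions, but they are also widely used on nonsmooth ones. Examples in which steepest descent then converges to a non-optimal point are classical [Wol75, HUL93]. A particularly simple one is due to Asl and Overton [AO20], who studied
$$f(x)=a|x^{(1)}|+\sum_{i=2}^n x^{(i)},\qquad a\ge\sqrt{n-1}.\tag{1}$$
This function is unbounded below, so the method *succeeds* if $f(x_k)\to-\infty$ and *fails* if the iterates converge. With $c_1$ denoting the Armijo parameter, let
$$\tau=c_1+\frac{(n-1)(c_1-1)}{a^2}.\tag{2}$$
They proved failure for all Armijo-Wolfe steps when $\tau>0$. For the bracketing line search of [LO13] and a random starting point, they proved failure when $\tau=0$ and success when $\tau\le-1/2$. They suggested that the failures they observed in between might be caused by limited precision. Since $\tau<0$ for small $c_1$, this points to a remedy, and their paper closes with evidence in favor of a small Armijo parameter.

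Later work on (1) concerns mostly other methods. Scaled memoryless BFGS with the same line search fails for every $c_1$ if $a\ge2\sqrt{n-1}$ [AO21], and in fact if $a\ge\sqrt{3(n-1)}$ [AO26]. In [AO21] this independence of $c_1$ is singled out as a difference from the gradient method. Truong [Tru20] reports experiments and a heuristic argument for backtracking on (1). We know of no result showing that the gradient method fails robustly, from all starting points, for all Armijo parameters at once.

We show that it does, and that its success on (1) is an exception caused by symmetry. For $-1/3<\tau<0$ the method does succeed on (1) from almost every starting point. But after any sufficiently small nonzero multiple of $x^{(1)}$ is added to the function, it fails from every starting point.

The explanation applies to any number of pieces. To keep moving along a sharp valley, the iterates must zigzag without losing amplitude, so the steps taken on the different pieces must nearly cancel. Bisection produces steps with few significant binary digits, and for generic gradients such steps cannot nearly cancel. The line search therefore behaves as if it had a positive Armijo parameter that the user cannot reduce.

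Section 2 proves this hidden sufficient decrease property. Section 3 derives failure results from it, global for piecewise linear functions and local for general convex max functions. Section 4 gives sharp results for two linear pieces. Section 5 relates the mechanism to other step rules, and Section 6 records what remains open.

## 2 Sufficient Decrease Independent of the Armijo Condition

Let $f=\max(f_1,\dots,f_M)$, where each $f_i:\mathbb R^n\to\mathbb R$ is $C^1$. The index $i$ is *active* at $x$ if $f_i(x)=f(x)$. The gradient method is
$$x_{k+1}=x_k+t_kd_k,\qquad d_k=-\nabla f_{i_k}(x_k),\tag{3}$$
where $t_k>0$ and $i_k$ is any index active at $x_k$. Wherever $f$ is differentiable, $d_k=-\nabla f(x_k)$. We write $S_N=\sum_{k=0}^{N-1}t_k$.

Call vectors $g_1,\dots,g_m$ *nonresonant* if
$$g_i^T\sum_{j=1}^m\sigma_jg_j\ne0\quad\text{for all } i \text{ and all nonzero }\sigma\in\mathbb Q^m\text{ with }\sigma\ge0.\tag{4}$$
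In particular, nonresonant vectors are nonzero. We put $G=\max_i\|g_i\|$ and $G_0=\min_i\|g_i\|$.

Call a nonempty set $T\subset(0,\infty)$ a *step grid* if
$$R=\{0\}\cup\{t/t':t,t'\in T,\ t\le t'\}$$
is a closed subset of $\mathbb R$ consisting of rational numbers. The steps available to backtracking, with a fixed initial step and a rational contraction factor, form a step grid. So does
$$T_J=\{j2^e: j,e\in\mathbb Z,\ 1\le j\le J\}.$$
In both cases the only accumulation point of $R$ is zero.

**Assumption 1.** The vectors $g_1,\dots,g_m$ are nonresonant. The set $B$ is convex, no index $i>m$ is active anywhere in $B$, and $\|\nabla f_i(x)-g_i\|\le\epsilon$ for all $x\in B$ and $i\le m$.

For $k\le l$, the *segment* $[k,l]$ of a run has indices $i_k,\dots,i_l$ and consists of the iterations $k,\dots,l-1$. It is a *loop* if $i_k=i_l$. We allow empty loops, with $k=l$.

**Lemma 1.** *A segment $[k,l]$ with at most $\nu$ distinct indices splits into loops separated by at most $\nu-1$ single iterations, called links. The indices $i_j$ of the links are distinct from one another and from $i_l$.*

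*Proof.* Let $j\le l$ be the last position with $i_j=i_k$. Then $[k,j]$ is a loop. If $j<l$, make $j$ a link and repeat on $[k+1',l]$ with $k+1'$ taken to be $j+1$. The index $i_j$ does not occur in this remaining segment. ∎

**Theorem 2.** *Given nonresonant $g_1,\dots,g_m$ and a step grid $T$, there are $\epsilon_0>0$ and $C>0$ with the following property. Suppose Assumption 1 holds with $\epsilon\le\epsilon_0$. Suppose $x_0,\dots,x_N\in B$ satisfy (3), with $t_k\in T$ and $f(x_{k+1})\le f(x_k)$ for all $k<N$. Then*
$$S_N\le C\big(f(x_0)-f(x_N)\big)+(m-1)\max_{k<N}t_k.\tag{5}$$
*If $i_0=i_N$, the last term can be omitted.*

*Proof.* The set $\{\sigma\in R^m:\max_j\sigma_j=1\}$ is compact and consists of rational vectors. By (4), the continuous functions $|g_i^T\sum_j\sigma_jg_j|/\sum_j\sigma_j$ have a common lower bound $\mu>0$ on it. Hence, for any set $E$ of iterations with *distinct* indices,
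$$\Big|\sum_{j\in E}t_j\,g_i^Tg_{i_j}\Big|\ge\mu\sum_{j\in E}t_j,\qquad i=1,\dots,m.\tag{6}$$
Let $\epsilon_0=\min(G,\mu/(6G))$. By the mean value theorem, for $i\le m$,
$$f_i(x_j)-f_i(x_{j+1})=t_j\kappa_{ij},\qquad|\kappa_{ij}-g_i^Tg_{i_j}|\le3G\epsilon\le\frac\mu2,\qquad|\kappa_{ij}|\le4G^2.\tag{7}$$

We show by induction on $\nu$ that every loop $[k,l]$ with at most $\nu$ distinct indices satisfies
$$\sum_{j=k}^{l-1}t_j\le C_\nu\Delta,\qquad\Delta=f(x_k)-f(x_l).\tag{8}$$
The case $\nu=0$ is vacuous, and we take $C_0=0$.

Let $\nu\ge1$ and $i=i_k$. Both sides of (8) are additive when the loop is cut at the occurrences of $i$. So we may assume that $l>k$ and that $i$ does not occur strictly between $k$ and $l$.

If $l=k+1$, let $E=\{k\}$. Otherwise apply Lemma 1 to $[k+1,l-1]$, and let $E$ consist of its links together with $k$ and $l-1$. The iterations in $E$ have distinct indices. All other iterations lie in nonoverlapping loops with at most $\nu-1$ indices. Since $f$ never increases, the decreases over these loops add up to at most $\Delta$. By induction, the sum $S'$ of their steps is at most $C_{\nu-1}\Delta$.

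The index $i$ is active at both ends of the loop, so
$$\Delta=f_i(x_k)-f_i(x_l)=\sum_{j=k}^{l-1}t_j\kappa_{ij}.$$
Using (6) and (7),
$$\frac\mu2\sum_{j\in E}t_j\le\Big|\sum_{j\in E}t_j\kappa_{ij}\Big|\le\Delta+4G^2S'.$$
This proves (8) with $C_\nu=C_{\nu-1}+2(1+4G^2C_{\nu-1})/\mu$.

Take $C=C_m$. The last assertion of the theorem is (8), and (5) follows by applying Lemma 1 to $[0,N]$. ∎

Apart from its last term, (5) is the inequality one gets by summing the Armijo condition. Here it has been obtained from simple decrease, and without convexity.

## 3 Failure Results for the Armijo-Wolfe Bracketing Line Search

From now on the $f_i$ are convex. Let $0\le c_1<c_2<1$ and $h(t)=f(x_k+td_k)$. The Armijo and Wolfe conditions are
$$A(t):\ \ h(t)\le h(0)-c_1t\|d_k\|^2,\qquad\qquad W(t):\ \ h'_-(t)\ge-c_2\|d_k\|^2,$$
where $h'_-$ is the left derivative. This is the usual Wolfe condition wherever $f$ is differentiable. On (1) it agrees with the convention of [AO20] at every trial point. The line search is that of [LO13, AO20].

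> **Algorithm 1.** Set $\alpha=0$, $\beta=\infty$, $t=1$, and repeat:
> 1. If $A(t)$ fails, set $\beta=t$. Otherwise, if $W(t)$ fails, set $\alpha=t$. Otherwise return $t$.
> 2. Set $t=(\alpha+\beta)/2$ if $\beta<\infty$, and $t=2\alpha$ if not.

If the search never returns, the run ends and we regard $x_k$ as its limit. A *power of two* means $2^e$ with $e\in\mathbb Z$.

**Lemma 3.** *Suppose $d_k\neq0$ and Algorithm 1 returns $t$ with final bracket $(\alpha,\beta)$.*

*(1) The number $t-\alpha$ is a power of two, and $t$ is an integer multiple of it. If $t$ is not a power of two, then $t=(\alpha+\beta)/2$ and $2^e\le\alpha<\beta\le2^{e+1}$ for some $e$.*

*(2) If $h$ has Lipschitz constant $L\|d_k\|^2$ on $[0,2t]$, then $t\in T_J$ with $J=1+2(L+1)/(c_2-c_1)$.*

*Proof.* While $\alpha=0$ or $\beta=\infty$, the trial step is a power of two and $\alpha\in\{0,t/2\}$. The first bracket with $0<\alpha<\beta<\infty$ has the form $(2^e,2^{e+1})$, and later brackets arise from it by bisection. This gives the first statement.

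For the second, assume $t$ is not a power of two. Since $W(\alpha)$ fails, convexity gives $h(\alpha)\le h(0)-c_2\alpha\|d_k\|^2$. Since $A(\beta)$ fails, $h(\beta)>h(0)-c_1\beta\|d_k\|^2$. Subtracting gives $c_2\alpha-c_1\beta<L(\beta-\alpha)$, and so
$$(c_2-c_1)\alpha<(L+1)(\beta-\alpha).\tag{9}$$
Thus the integer $t/(t-\alpha)=1+2\alpha/(\beta-\alpha)$ is less than $J$. ∎

We now compare a lower and an upper bound on the total decrease, as is done for (1) in [AO20, §2]. The lower bound comes from Theorem 2, so it does not degenerate as $c_1\to0$.

**Theorem 4.** *Fix $c_2$. Let $g_1,\dots,g_m$ be nonresonant, with $\sum\lambda_ig_i=0$ for some positive weights $\lambda_i$ summing to one. There are $\epsilon>0$ and $K>0$, depending only on these data, with the following property. Put*
$$\gamma=f-\sum_{i=1}^m\lambda_if_i,$$
*and suppose Assumption 1 holds on a ball $B$ centered at $x_0$ whose radius, possibly infinite, exceeds $K\gamma(x_0)$. Then for every $c_1\in[0,c_2)$, the gradient method with Algorithm 1 converges, and*
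$$\sum_k\|x_{k+1}-x_k\|\le K\gamma(x_0).$$
*The same holds for any rule that takes its steps from a fixed step grid and never increases $f$, with constants depending on the grid.*

*Proof.* We first choose the constants. Require $\epsilon\le G_0/2$. Then $G_0/2\le\|d_k\|\le2G$ whenever $x_k\in B$, and $f$ has Lipschitz constant $2G$ on $B$. Put $L=4G/G_0$ and $J=1+4(L+1)/c_2$. Take $\epsilon_0$ and $C$ from Theorem 2 for the grid $T_J$. Require $\epsilon\le\epsilon_0$, and enlarge $C$ so that $C\ge8/(c_2G_0^2)$.

For each $i$, the sum $\sum_j\lambda_jg_j^Tg_i$ is zero and its $i$th term is positive. So there is $j=j(i)$ with $g_j^Tg_i<0$. Hence there is $\eta>0$ such that, for all sufficiently small $\epsilon$,
$$\nabla f_{j(i)}(x)^T\nabla f_i(x)\le-\eta\qquad(x\in B,\ i\le m).$$
Define
$$K_1=\frac1{\eta\min_i\lambda_i},\qquad K_2=2C+4mK_1,\qquad K=2G(K_2+4K_1),$$
and finally require $2G\epsilon K_2\le1$.

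Next we record two estimates. Suppose $x_k\in B$ and $f(x_k+td_k)\le f(x_k)$. Convexity of $f_j$, for $j=j(i_k)$, gives $f(x_k)\ge f_j(x_k)+\eta t$. Since $\gamma\ge\lambda_j(f-f_j)\ge0$, it follows that
$$t\le K_1\gamma(x_k).\tag{10}$$
Also, $\ell=\sum\lambda_if_i$ satisfies $\|\nabla\ell\|\le\epsilon$ on $B$. Write $\gamma_0=\gamma(x_0)$. As long as $x_0,\dots,x_k\in B$,
$$\big(f(x_0)-f(x_k)\big)+\gamma(x_k)=\gamma_0+\ell(x_0)-\ell(x_k)\le\gamma_0+2G\epsilon S_k,\tag{11}$$
and both terms on the left are nonnegative.

We prove by induction that $x_0,\dots,x_N\in B$ and $S_N\le K_2\gamma_0$. This is clear for $N=0$. Assume it for $N$, and suppose a step $t_N$ is returned. For $k\le N$, (11) gives $\gamma(x_k)\le2\gamma_0$, and then (10) gives $t_k\le2K_1\gamma_0$. Thus the line segment from $x_k$ to $x_k+2t_kd_k$ stays within distance $K\gamma_0$ of $x_0$, and so lies in $B$. In particular, $x_{N+1}\in B$.

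If $c_1\le c_2/2$, Lemma 3 shows that $t_0,\dots,t_N\in T_J$, so (5) holds for $S_{N+1}$. If $c_1>c_2/2$, then (5) follows by summing the Armijo condition, because $C\ge8/(c_2G_0^2)$. In either case, (5) and (11) give
$$S_{N+1}\le C(\gamma_0+2G\epsilon S_{N+1})+2mK_1\gamma_0.$$
Since $2G\epsilon C\le1/2$, we obtain $S_{N+1}\le K_2\gamma_0$, which completes the induction. The length of the path is therefore at most $2GK_2\gamma_0\le K\gamma_0$.

For the last statement, use the given grid in place of $T_J$. ∎

In this setting, (10) rules out endless doubling in Algorithm 1, and (9) rules out endless bisection with $\alpha>0$. Endless halving is impossible where $f$ is differentiable. So a run can end after finitely many steps only at a point of nondifferentiability.

It remains to see that nonresonance is typical.

**Lemma 5.** *Let $v_1,\dots,v_M\in\mathbb R^n$, and let $H$ be an affine subspace of positive dimension. For almost every $z\in H$, the vectors $v_1-z,\dots,v_M-z$ are nonresonant.*

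*Proof.* For fixed $i$ and $\sigma$, the polynomial $z\mapsto(v_i-z)^T\sum_j\sigma_j(v_j-z)$ has quadratic part $(\sum_j\sigma_j)\|z\|^2$. It is therefore not identically zero on $H$, and its zeros form a null subset of $H$. There are countably many pairs $(i,\sigma)$. ∎

**Corollary 6.** *Fix $c_2$. Let $F(x)=\max_{i\le m}(v_i^Tx+b_i)$, and suppose the polytope $Q=\operatorname{conv}\{v_i\}$ has positive dimension. For almost every $z\in Q$, with respect to Lebesgue measure on its affine hull, there is $\epsilon>0$ such that the following holds. If $\|w\|\le\epsilon$, the gradient method with Algorithm 1 applied to*
$$f(x)=F(x)-(z+w)^Tx$$
*converges from every starting point, for every $c_1\in[0,c_2)$. If $w$ is not parallel to the affine hull of $Q$, then $f$ is unbounded below, so every one of these runs fails.*

*Proof.* Almost every $z\in Q$ lies in the relative interior of $Q$ and makes the vectors $g_i=v_i-z$ nonresonant. A relative interior point is a convex combination of all the $v_i$ with positive weights. So Theorem 4 applies with $B=\mathbb R^n$. If $w^\perp\neq0$ is the component of $w$ orthogonal to all the $g_i$, then $f(tw^\perp)=f(0)-t\|w^\perp\|^2$. ∎

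The function (1) has this form, with $F(x)=a|x^{(1)}|$ and the resonant choice $z=0$. We turn to functions that have a minimizer.

**Theorem 7.** *Fix $c_2$, and let $F=\max(F_1,\dots,F_M)$ with each $F_i$ convex and $C^2$. The following holds for almost every $z\in\mathbb R^n$.*

*Suppose $f(x)=F(x)-z^Tx$ has a minimizer $x^*$ at which it is not differentiable. Let $P$ be the orthogonal projector onto $\mathcal U=\partial f(x^*)^\perp$. Then $x^*$ is the only minimizer, and there are $\delta_0>0$ and $K'>0$ such that, for all $c_1\in[0,c_2)$ and all $x_0$ with $\|x_0-x^*\|\le\delta_0$, the gradient method with Algorithm 1 converges and*
$$\|P(x_k-x_0)\|\le K'\|x_0-x^*\|^2\quad\text{for all }k.\tag{12}$$
*Consequently, in the ball of radius $\delta\le\delta_0$ about $x^*$, the starting points from which some choice of $c_1$ gives $f(x_k)\to\min f$ lie in a set of relative volume $O(\delta^{\dim\mathcal U})$.*

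*Proof.* The minimizers of $f$ form the set $\partial F^*(z)$, where $F^*$ is the convex conjugate. This set has at most one element for almost every $z$. Indeed, $F^*$ is differentiable almost everywhere in the interior of its domain [Roc70, Theorem 25.5], and the boundary of that convex domain is null.

We exclude one further null set. For an index set $I$ of size $s\ge2$, let $\mathcal M_I$ be the set of points where the $F_i$, $i\in I$, have equal values and affinely independent gradients. If nonempty, it is a $C^2$ manifold of dimension $n-s+1$. Let $\Lambda_I=\{\lambda\in\mathbb R^I:\sum\lambda_i=1\}$. The map
$$\Phi_I(x,\lambda)=\sum_{i\in I}\lambda_i\nabla F_i(x)$$
is $C^1$ on the $n$-dimensional manifold $\mathcal M_I\times\Lambda_I$. Call $(x,\lambda)$ *exceptional* if $z=\Phi_I(x,\lambda)$ has either of two properties:

- the vectors $\nabla F_1(x)-z,\dots,\nabla F_M(x)-z$ are resonant;
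- $z$ is a convex combination of at most $s-1$ of the vectors $\nabla F_1(x),\dots,\nabla F_M(x)$.

The exceptional pairs form a countable union of closed sets. For fixed $x$, the map $\lambda\mapsto z$ is an affine bijection onto an affine subspace of dimension $s-1\ge1$. The exceptional $\lambda$ therefore form a null set, by Lemma 5 for the first property and by dimension for the second. By Fubini's theorem the exceptional pairs form a null set, and so does their image under $\Phi_I$. Exclude these images for all $I$.

Now let $z$ and $x^*$ be as in the statement, and number the active indices at $x^*$ as $1,\dots,m$. The point $z$ lies in the polytope $\partial F(x^*)=\operatorname{conv}\{\nabla F_i(x^*):i\le m\}$, of some dimension $s-1\ge1$. Choosing $s$ affinely independent active gradients, we can write $z=\Phi_I(x^*,\lambda)$, and this pair is not exceptional. So the vectors $g_i=\nabla F_i(x^*)-z$, $i\le m$, are nonresonant. By Carathéodory's theorem, $z$ lies in no proper face of the polytope. Hence zero is a convex combination of all the $g_i$ with positive weights.

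Take $\epsilon$ and $K$ from Theorem 4, with $f_i(x)=F_i(x)-z^Tx$. Assumption 1 holds on a ball about $x^*$, and $\gamma$ is Lipschitz there with $\gamma(x^*)=0$. So Theorem 4 applies to all $x_0$ close enough to $x^*$. It and its proof show that the iterates converge, and that $S_k$ and $\|x_k-x^*\|$ are $O(\|x_0-x^*\|)$, uniformly in $k$ and $c_1$. Since $Pg_i=0$,
$$\|Pd_k\|=\|P(\nabla f_{i_k}(x_k)-\nabla f_{i_k}(x^*))\|=O(\|x_0-x^*\|).$$
Multiplying by $t_k$ and summing gives (12).

Finally, if $f(x_k)\to\min f$, then $x_k\to x^*$, and (12) forces $\|P(x_0-x^*)\|\le K'\delta^2$. This condition defines a subset of the ball of relative volume $O(\delta^{\dim\mathcal U})$. ∎

The subspace $\mathcal U$ is the U-space of [LOS00], and the generic relative interior property used in the proof is known in much greater generality [DL11]. For a fixed $c_1>0$, an estimate like (12) can be had from the Armijo condition, on a neighborhood that shrinks with $c_1$. The point of Theorem 7 is that one neighborhood and one constant serve for all $c_1$, including zero.

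For example, the theorem applies to $F(x)=\varphi(x)+\|x\|_1$ with $\varphi$ convex and $C^2$. If the generically perturbed problem has a minimizer with some zero entries, then the method leaves the errors in the *nonzero* entries unchanged to first order.

## 4 Sharp Results for Two Linear Pieces

We now compute explicit thresholds for
$$f(x)=\max\big(ax^{(1)},-bx^{(1)}\big)+\sum_{i=2}^nx^{(i)}.\tag{13}$$

**Assumption 2.** The function is (13), with $n\ge2$, $a\ge b>0$ and $ab\ge n-1$. The steps come from Algorithm 1 with $c_1>0$, and all starting points satisfy $x_0^{(1)}\ne0$.

Put $u_k=x_k^{(1)}/b$ and
$$r=\frac ab,\qquad\omega=\frac{n-1}{b^2},\qquad p=\frac{r-\omega+c_1(r^2+\omega)}{r+1},\qquad q=\frac{r-\omega+c_1(1+\omega)}{r+1}.$$
We have $\omega\le r$, $\;p-q=c_1(r-1)$ and $rq-p=(1-c_1)(r-1)(r-\omega)/(r+1)$. Therefore
$$0<q<1,\qquad q\le p\le rq.\tag{14}$$

**Lemma 8.** *If $u_k=u>0$, a step $t$ leads to $u-rt$. It satisfies the Wolfe condition if and only if $rt>u$, and the Armijo condition if and only if $pt\le u$.*

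*If $u_k=-y<0$, a step $s$ leads to $s-y$. It satisfies the Wolfe condition if and only if $s>y$, and the Armijo condition if and only if $qs\le y$.*

*Proof.* The left derivative of $h$ is $-\|d_k\|^2$ up to and including the kink, and $ab-(n-1)\ge0$ beyond it. This gives the Wolfe statements. Up to the kink the Armijo condition holds, and so do the stated inequalities, by (14). Beyond the kink, the Armijo condition divided by $b^2$ reads
$$(r+1)u-(r-\omega)t\ge c_1(r^2+\omega)t\qquad\text{or}\qquad(r+1)y-(r-\omega)s\ge c_1(1+\omega)s,$$
in the two cases respectively. ∎

The acceptable steps thus form the interval $(u/r,u/p]$ or $(y,y/q]$. This interval always lies inside the bracket, so the search terminates. Lemma 3 and its proof give the following fact.

> $(*)$ If the acceptable interval contains a power of two, then the returned step $t$ is a power of two. If in addition $t<1$, then $A(2t)$ fails.

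The hypothesis of $(*)$ holds whenever the endpoints have ratio at least 2.

The sign of $u_k$ alternates, so we group the iterations in pairs:
$$u\ \xrightarrow{\ t\ }\ -y\ \xrightarrow{\ s\ }\ u',\qquad y=rt-u,\qquad u'=s-y=u+s-rt.\tag{15}$$
We call $t$ a *right step*, and write $t'$ for the next right step. Since $s\le rt/q$, the iterates converge if the right steps are summable. Otherwise the Armijo condition gives $f(x_k)\to-\infty$.

**Lemma 9.**

*(1) If $p+2q\le1$, the method succeeds from every starting point.*

*(2) If $p>r/2$, it fails from every starting point.*

*(3) If $1<r\le3/2$ and $q>r/3$, it fails from every starting point.*

*Proof.* (1) By (14), $q\le1/3$ and $p\le r/3$, so $(*)$ applies at every iteration. In a failing run the steps tend to zero, so eventually $u<2pt$, $y<2qs$ and $u'<2pt'$. Then
$$2qs>y>(r-2p)t\ge qt,\qquad2pt'>u'>(1-2q)s\ge ps.$$
The steps are powers of two, so $t'\ge s\ge t$. This contradicts their convergence to zero.

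(2) Here $q>1/2$ by (14). The Armijo condition gives $y\le(r/p-1)u$ and $u'\le(1/q-1)y$, and both factors are less than one. So the right steps, which satisfy $t\le u/p$, are summable.

(3) By the second part we may assume $p\le r/2$, so that $t$ is a power of two. We have $y\le(r-q)t<2rt/3$, and hence $y<t$ and $y<2qt$. The latter inequality gives $s<2t$. If $t<s<2t$, Lemma 3 shows that the final bracket for $s$ has $\alpha\ge t>y$. This is impossible, since $W(\alpha)$ fails. Thus $s\le t$, and (15) gives $(r-1)t\le u-u'$. Summing shows that the right steps are summable. ∎

**Theorem 10.**

*(1) If $b\ge2\sqrt{n-1}$ and $a/b$ is not an integer, the method fails from every starting point, for all $0<c_1<c_2<1$.*

*(2) If $b\ge2\sqrt{n-1}$ and $a/b$ is an integer, then for all small $c_1$ it succeeds from a nonempty open set of starting points.*

*(3) If $b<2\sqrt{n-1}$ and $a/b=3/2$, then for all small $c_1$ it succeeds from a nonempty open set of starting points.*

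*Proof.* (1) Since $\omega\le1/4$ and $c_1>0$,
$$q>\frac{r-1/4}{r+1}.\tag{16}$$
Write $r=m+\phi$, where $m\ge1$ is now an integer and $0<\phi<1$. We claim that
$$(m+2)q>\bar r,\qquad\text{where }\bar r=\min(r,m+\tfrac12).\tag{17}$$
The right side of (16) increases with $r$. So it suffices to check that $(m+2)(\bar r-\frac14)\ge\bar r(\bar r+1)$, or equivalently that $\bar r(m+1-\bar r)\ge(m+2)/4$. The left side of the last inequality decreases for $\bar r\ge m$. At $\bar r=m+\frac12$ it equals $(2m+1)/4\ge(m+2)/4$, which proves the claim.

If $r\le3/2$, then (17) says $q>r/3$, and Lemma 9 applies. So let $r>3/2$, in which case $q>1/2$ by (16). By Lemma 9 we may assume $p\le r/2$, so that all right steps are powers of two.

*The right steps never increase.* By (16),
$$(1-q)(r-q)=r-(r+1)q+q^2<\tfrac14+q^2<2q^2.$$
Hence
$$pt'\le u'\le\frac{1-q}q\,y\le\frac{(1-q)(r-q)}q\,t<2qt\le2pt,$$
and so $t'\le t$.

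*If $t'=t$, then $s/t$ is an integer.* Let $\alpha$ be the lower end of the final bracket for $s$. Then $\alpha\le y$, so $s-\alpha\ge u'\ge pt>t/2$. By Lemma 3, $s-\alpha$ is a power of two, hence an integer multiple of $t$, and $s$ is an integer multiple of $s-\alpha$.

*Each right step is repeated a bounded number of times.* Suppose $N+1$ consecutive right steps equal $t$. Let them be taken from $v_0t,\dots,v_Nt$, and let the steps between them be $s_0t,\dots,s_{N-1}t$. The $s_j$ are integers, and Lemma 8 gives
$$q\le v_j<r,\qquad v_{j+1}=v_j+s_j-r,\qquad qs_j\le r-v_j.$$
In particular,
$$(s_j+1)q\le r,\qquad v_{j+1}\le(1-q)s_j.\tag{18}$$

If $\phi\le1/2$, then (17) and (18) give $s_j\le m$. So $v_{j+1}\le v_j-\phi$, and $N<r/\phi$.

If $\phi>1/2$, then (17) gives $(m+3)q>m+1>r$, so $s_j\le m+1$. For $j\ge1$, (17) and (18) then give
$$v_j\le(m+1)(1-q)<q+\tfrac12.$$
If $s_j\le m$ for some $1\le j<N$, we would have $v_{j+1}\le v_j-\phi<q$, which is impossible. So $s_j=m+1$ and $v_{j+1}=v_j+1-\phi$ for these $j$. Hence $N<1+r/(1-\phi)$.

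The right steps are therefore nonincreasing powers of two, each used a bounded number of times. They are summable.

(2) As $c_1\to0$, both $p$ and $q$ tend to $(r-\omega)/(r+1)$, where $0<\omega\le1/4$. So for small $c_1$ and $u$ near $r/(r+1)$, the number $y=r-u$ satisfies
$$p<u<1,\qquad qr<y<q(r+1).$$
The right step $t=1$ is accepted at once, and $r$ is the only integer in $(y,y/q]$. The next search keeps $r$ in the interior of its bracket, so all its trial steps are integers. It returns $s=r$. Then $u'=u$, and the pair of steps repeats forever.

(3) Here $r=3/2$ and $\omega>1/4$, so $q\le p<1/2$ for small $c_1$. For $u\in(p,1/2)$, Lemma 8 shows that Algorithm 1 produces the cycle
$$u\ \xrightarrow{\ 1\ }\ u-\tfrac32\ \xrightarrow{\ 2\ }\ u+\tfrac12\ \xrightarrow{\ 1\ }\ u-1\ \xrightarrow{\ 1\ }\ u.\qquad∎$$

We can also settle the range $-1/2<\tau<0$ left open in [AO20], and determine where success is stable.

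**Theorem 11.** *Let $a>\sqrt{n-1}$, let $\tau$ be given by (2), and apply the method to the function (1) plus $\zeta x^{(1)}$.*

*(1) If $\tau\le-1/3$ and $\zeta=0$, the method succeeds from every starting point. If $\tau<-1/3$, this remains true for all small $|\zeta|$.*

*(2) If $-1/3<\tau<0$ and $\zeta=0$, it succeeds from almost every starting point, but not from every one.*

*(3) If $\tau>-1/3$, then for all sufficiently small $|\zeta|>0$ it fails from every starting point.*

*Proof.* After a reflection if necessary, the function has the form (13) with slopes $a+|\zeta|$ and $a-|\zeta|$. The quantities $r,p,q$ depend continuously on $\zeta$, and $r>1$ when $\zeta\neq0$. At $\zeta=0$ we have $r=1$ and $p=q=\theta$, where $\theta=(1+\tau)/2$. So the first and third parts follow from Lemma 9.

In the second part, $1/3<\theta<1/2$, and $(*)$ applies at every iteration. Starting from $u_0=1/3$ gives $t_k=2^{-k-1}$ and $|u_k|=2^{-k}/3$, which is a failing run.

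Now consider any failing run, and put $z_k=|u_k|/t_k$. For large $k$, $(*)$ shows that $t_k$ is the unique power of two for which $z_k\in[\theta,2\theta)$. Also $|u_{k+1}|=(1-z_k)t_k$. If $z_k\le1-\theta$ for such a $k$, then $1-z_k\in[\theta,1-\theta]\subset[\theta,2\theta)$. The step would then stay constant forever, which is impossible.

So for all large $k$ we have $0<1-z_k<\theta$, and $z_{k+1}=2^j(1-z_k)$ for some $j\ge1$. For $0\le i<j$, the distance from $2^iz_k$ to the integers is at most $2^i(1-z_k)\le z_{k+1}/2<\theta$. Moreover, $2^jz_k\equiv-z_{k+1}\pmod1$. By induction, $2^iz_k$ is within $\theta$ of an integer for every $i\ge0$.

Since $u_k-u_0$ is a dyadic rational, $2^iu_0$ is within $\theta<1/2$ of an integer for all large $i$. Thus $u_0$ is not normal in base two. By Borel's normal number theorem, such $u_0$ form a null set. ∎

The successful run plotted in [AO20, §4] has $n=2$, $a=2$ and $c_1=0.1$, so $\tau=-1/8$. It lies in the unstable range. More generally, if $a\ge\sqrt{3(n-1)}$, then $\tau>-1/3$ for every $c_1>0$, so no choice of the Armijo parameter gives stable success.

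## 5 Relationship with Other Steplength Rules

The failure established above needs both monotonicity and a step grid.

A grid alone does no harm. Rounding the subgradient steps $1/k$ down to powers of two leaves them square-summable but not summable, so the usual convergence theory for the subgradient method still applies.

Nor do the Armijo and Wolfe conditions alone force failure on (13). Following [AO20, §2], take the longest acceptable steps, $t=u/p$ and $s=y/q$. Then
$$u'=\frac{(r-p)(1-q)}{pq}\,u,$$
so $u'\ge u$ exactly when $p+rq\le r$. Since $p+rq=r-\omega+c_1(r+\omega)$, these steps succeed from every starting point whenever
$$0<c_1\le\frac{n-1}{ab+n-1}.$$
For small $c_1$, then, successful Armijo-Wolfe sequences exist in the setting of Theorem 10(1), but Algorithm 1 never generates one.

The idea that restricting the steps can substitute for a sufficient decrease test is familiar from pattern search [Tor97, KLT03]. There, rationality confines the iterates to a lattice, which forces the steps to become small and leads to convergence on smooth functions. Theorem 2 uses a different mechanism, namely the absence of rational relations among the inner products of the gradients. On the functions of Section 3 it makes the steps summable, and this is what stops the method.

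## 6 Concluding Remarks

A small Armijo parameter removes one cause of stalling on nonsmooth functions, but ordinary line searches contain a second one. Letting the parameter tend to zero during the run does not help either: the proof of Theorem 4 is unchanged if $c_1$ varies within $[0,c_2/2]$ from one iteration to the next.

Three questions remain. First, the constant in Theorem 2 depends on the distance to resonance, and our bound on it grows exponentially with the number of pieces. We have sharp thresholds only for two pieces. Second, when $\mathcal U\ne\{0\}$, Theorem 7 shows that the successful starting points have density zero at the minimizer. We have not shown that they form a null set. Third, the argument relies on an active piece recurring, so it does not cover functions such as the largest eigenvalue, where infinitely many pieces meet.
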